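# When Does a Perfect Diffuse-Field Fit Certify a Three-Dimensional Microphone Array?

Claude

*Autonomous unpublished manuscript*

## Abstract

An ad hoc array can be calibrated by fitting a sinc function to the coherence of each microphone pair and embedding the fitted distances. We ask whether a perfect fit forces these distances to be realizable in three dimensions, when nothing is assumed about the sound field. For microphones covering a closed surface it does, provided that the fitted distances come from a $C^2$ embedding in a Hilbert space. Under uniform smoothness and nondegeneracy bounds, the conclusion holds approximately for dense finite arrays with small residuals. For microphones on a table it fails. We construct a distance function of this regularity, arbitrarily close to the Euclidean one, for which $N$ generically placed microphones admit signals with zero residual at every frequency, although the squared distance matrix has rank $N$.

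**Index Terms** – Microphone array calibration, Diffuse noise coherence, Euclidean distance matrices, Positive definite kernels, Billiards

## 1. Introduction

Ambient noise allows microphones to be located without a test signal. McCowan et al. [1] estimate each pairwise distance by fitting the sinc coherence of a diffuse field. Taghizadeh et al. [2] use the residual of this fit to discard unreliable estimates. They then recover the geometry by enforcing low rank and the Euclidean distance matrix (EDM) property.

The error bounds in [2, 3], like later minimax results for classical scaling [4], treat the estimates as true distances plus noise. Yet all the estimates are derived from one coherence matrix, which is positive semidefinite in any field. This raises a question. *If every pair fits the diffuse model exactly, must the fitted distances belong to some array in $\mathbb R^3$?*

The closest earlier work concerns positive definite functions. Schoenberg showed that a metric embeds in a Hilbert space exactly when its Gaussian kernels are positive semidefinite at all scales [5]. He also showed that the dilated sinc functions generate the radial positive definite functions of $\mathbb R^3$ [6]. Meckes [7] characterized the spaces on which exponential kernels are positive at all scales. Golinskii et al. [8] exhibited six points in $\mathbb R^4$ on which the sinc kernel is indefinite, and noted that the regular simplex with five vertices gives a positive definite matrix. Lu [9] compared positivity on a closed subset of a sphere with positivity on the whole sphere, for a freely chosen radial function. We know of no earlier result that determines the embedding dimension of a surface from sinc positivity.

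In this paper we show that the answer for smooth closed surfaces is yes, which is a three-dimensional counterpart of Schoenberg's embedding theorem. For a disc it is no, even in infinite dimensions. The first proof uses billiards in higher codimension, whose reflection law and twist formula appear for curves in Bialy et al. [10]. It also borrows Hopf's idea of testing positivity along complete orbits [11]. The second proof adds a faint, finitely smooth perturbation to a piece of a cylinder.

Sections 2 and 3 formulate the problem, and Section 4 states the results. Sections 5 and 6 contain the proofs, and Section 7 concludes.

## 2. Distance Estimation

### 2.1. Diffuse Field Coherence Model

Set the speed of sound to one and write $\operatorname{sinc}z=\sin z/z$. Let $\Gamma_{ij}(\omega)$ be the coherence of microphones $i$ and $j$. The estimate $\hat d_{ij}$ minimizes the residual

$$e_{ij}(d)=\int_{\omega_{\min}}^{\omega_{\max}}\big|\Re\,\Gamma_{ij}(\omega)-\operatorname{sinc}(\omega d)\big|^2\,d\omega .$$

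The fit is *perfect* if $\Re\,\Gamma_{ij}(\omega)=\operatorname{sinc}(\omega\hat d_{ij})$ for all pairs and all $\omega>0$.

### 2.2. Admissible Distances

Let $\hat d\ge0$ be a symmetric function of two points that vanishes on the diagonal. We call it *admissible* if $\operatorname{sinc}(\omega\hat d(x,y))$ is a positive semidefinite (PSD) kernel for every $\omega>0$.

## 3. Geometry Estimation

The EDM property follows from a perfect fit.

**Lemma 1.** *A finite distance matrix is a perfect fit to some jointly stationary signals if and only if it is admissible. Every admissible function has the form $\|f(x)-f(y)\|$, where $f$ maps into a real Hilbert space $H$.*

*Proof.* The real part of a coherence matrix is PSD. Conversely, take a Gaussian process with spectral density matrix $[e^{-|\omega|}\operatorname{sinc}(\omega\hat d_{ij})]$. If $\sum z_i=0$, then

$$0\le\sum z_iz_j\operatorname{sinc}(\omega\hat d_{ij})=-\frac{\omega^2}{6}\sum z_iz_j\hat d_{ij}^2+O(\omega^4).$$

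Thus $\hat d^2$ is conditionally negative definite, which is Schoenberg's criterion for a Hilbert embedding [5]. ∎

Write $\hat X$ for the matrix with rows $f(x_i)$, and $\hat M=[\hat d_{ij}^2]$. An array in $\mathbb R^3$ has $\operatorname{rank}\hat M\le5$. What remains in question is therefore the dimension of the image of $f$.

## 4. Theoretical Analysis

### 4.1. Evaluation Measure

As in [2], let $\mathbf L=\mathbb I-\mathbf 1\mathbf 1^T/N$ and

$$\operatorname{dist}(\hat X,Y)=\frac1N\|\mathbf L\hat X\hat X^T\mathbf L-\mathbf LYY^T\mathbf L\|_F .$$

We compare $\hat X$ with arbitrary $Y\in\mathbb R^{N\times3}$. The results concern the existence of a physical geometry, not its agreement with the true one.

### 4.2. Theoretical Guarantees

A *closed surface* is a compact smooth surface without boundary, not necessarily connected or orientable.

**Theorem 1.** *Let $f$ be a $C^2$ embedding into $H$ of a closed surface, or of an open subset of $\mathbb R^3$. Suppose that $\operatorname{sinc}(\omega\|f(x)-f(y)\|)$ is PSD for all sufficiently large $\omega$. Then the image of $f$ lies in an affine subspace of dimension at most three.*

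**Corollary 1.** *Fix a closed surface $S\subset\mathbb R^3$ and numbers $B,\omega_{\min},\eta>0$. There is $\delta>0$ with the following property. Suppose that:*

- *the microphones $x_1,\dots,x_N$ are $\delta$-dense in $S$;*
- *$\hat d_{ij}=\|f(x_i)-f(x_j)\|$ for some $f:S\to H$ with $\|f\|_{C^3}\le B$ and $\|f(x)-f(y)\|\ge|x-y|/B$;*
- *$\omega_{\max}\ge1/\delta$, and $e_{ij}(\hat d_{ij})\le\delta$ for all pairs.*

*Then $\operatorname{dist}(\hat X,Y)\le\eta$ for some $Y\in\mathbb R^{N\times3}$.*

Both conclusions fail for the circular table considered in [2].

**Theorem 2.** *For every closed disc and every $\eta\in(0,1)$, there is a $C^3$ embedding $f$ of the disc into $H$ such that $\hat d(x,y)=\|f(x)-f(y)\|$ is admissible and the following hold.*

1. *$\hat d(x,y)$ depends only on $x-y$, and $1-\eta\le\hat d(x,y)/|x-y|\le1+\eta$.*
2. *Any $N\ge2$ microphones with distinct first coordinates have affinely independent images, and $\operatorname{rank}\hat M=N$.*
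3. *For independent uniformly placed microphones, almost surely $\liminf_{N\to\infty}\inf_{Y\in\mathbb R^{N\times3}}\operatorname{dist}(\hat X,Y)>0$.*

A sphere with an open cap removed is a disc. Hence an arbitrarily small hole destroys the rigidity in Theorem 1.

## 5. Closed Arrays

Identify the closed surface $S$ with its image in $H$. Let $T_x$ be its tangent plane at $x$, and $P_x$ the orthogonal projection onto $T_x$.

### 5.1. Reflected Chords

For $x\ne y$, put $e=e(x,y)=(y-x)/\|y-x\|$, and let $\Pi$ be the projection onto $e^\perp$. Set $s^2=1-\|P_xe\|^2$ and $s'^2=1-\|P_ye\|^2$, with $s,s'\ge0$. The chord $(x,y)$ is *transversal* if $ss'>0$.

For orthonormal bases $(u_1,u_2)$ of $T_x$ and $(u'_1,u'_2)$ of $T_y$, let $\Delta=|\det\langle\Pi u_i,\Pi u'_j\rangle|$. The two projected bases span parallelograms of areas $s$ and $s'$. Hence the *gain* $\gamma=(ss'/\Delta)^{1/2}\in[1,\infty]$ of a transversal chord satisfies

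$$\gamma=1\iff\dim(T_x+T_y+\mathbb Re)=3. \tag{1}$$

A *trajectory* is a sequence of points $x_j\in S$ joined by transversal chords, with directions $e_j=e(x_j,x_{j+1})$, such that

$$P_{x_j}e_{j-1}=P_{x_j}e_j,\qquad e_{j-1}\ne e_j .$$

**Lemma 2.** *Under the hypothesis of Theorem 1, the gains $\gamma_j$ of any trajectory $x_0,\dots,x_n$ are finite, and for all $c_j\ge0$,*

$$\sum_{j=0}^nc_j^2\ \ge\ \sum_{j=0}^{n-1}\gamma_jc_jc_{j+1}. \tag{2}$$

*Proof.* Let $\xi_j\in T_{x_j}$ be the tangential part of the direction at $x_j$, and put $s_j=(1-|\xi_j|^2)^{1/2}$. Let $t_j$ be the length of the trajectory up to $x_j$.

Near $x_j$, write $S$ as a graph $x_j+u+q_j(u)$ over $T_{x_j}$. For $g_j\in C_c^\infty(T_{x_j})$, let $\mu_j$ be the measure on $S$ given in this chart by

$$g_j(\sqrt\omega\,u)\,e^{i\omega(\xi_j\cdot u+t_j)}\,du .$$

Define $B_{jl}=\omega^3\iint\operatorname{sinc}(\omega\|x-y\|)\,d\mu_j(x)\,d\bar\mu_l(y)$. Then $\sum B_{jl}\ge0$ for large $\omega$. We let $\omega\to\infty$, using the variables $U=\sqrt\omega\,u$ and $U'=\sqrt\omega\,u'$.

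*Coincident points.* If $x_j=x_l$, the distance is $|u-u'|(1+\theta)$, where $\omega\theta$ converges boundedly as a function of $U\ne U'$. With $z=\sqrt\omega\,|U-U'|$,

$$\omega\operatorname{sinc}(z(1+\theta))=\omega\operatorname{sinc}z+\omega\theta(\cos z-\operatorname{sinc}z)+O(\omega^{-1/2}).$$

The middle term contributes $o(1)$. For $\operatorname{sinc}z$ this is dominated convergence. For $\cos z$ it is the Riemann–Lebesgue lemma, since the phases $\xi_j\cdot U\pm|U-U'|$ have nonzero $U$-gradient.

For the first term, use the planar identity

$$\operatorname{sinc}|w|=\frac1{2\pi}\int_{|\zeta|<1}\frac{e^{i\zeta\cdot w}}{\sqrt{1-|\zeta|^2}}\,d\zeta$$

and Plancherel's theorem. They show that $e^{-i\omega(t_j-t_l)}B_{jl}$ tends to $2\pi\langle g_j,g_l\rangle/s_j$ if $\xi_j=\xi_l$, and to zero otherwise.

*Distinct points.* Let $r=\|x_l-x_j\|>0$ and $e=e(x_j,x_l)$. Then $\omega$ times the distance equals

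$$\omega r+\sqrt\omega\,\langle e,U'-U\rangle+Q(U)+Q'(U')-\langle\Pi U,\Pi U'\rangle/r+o(1),$$

where $Q,Q'$ are real quadratic forms. Write the sine as a difference of two exponentials. This expresses $B_{jl}$ as two terms $e^{i\omega(t_j-t_l\pm r)}(b_\pm+o(1))$. The constant $b_\pm$ is zero unless the linear part of the corresponding phase cancels.

*Averaging.* Average over $\omega\in[\Omega,2\Omega]$ and let $\Omega\to\infty$. Since the trajectory turns at every interior vertex, $|t_j-t_l|>\|x_j-x_l\|$ whenever $|j-l|\ge2$. Only the diagonal and adjacent terms survive, and for adjacent terms the linear phase cancels. We obtain

$$\sum_j\frac{2\pi}{s_j}\|g_j\|^2+2\Re\sum_j\beta_j(g_j,g_{j+1})\ge0,$$

where, with $r,\Pi,Q,Q'$ belonging to the $j$th chord,

$$\beta_j(g,h)=\frac1{2ir}\iint e^{i(Q(U)+Q'(U')-\langle\Pi U,\Pi U'\rangle/r)}g(U)\bar h(U')\,dU\,dU' .$$

Thus each $\beta_j$ is bounded on $L^2$. This forces $\Delta_j>0$, since otherwise dilation along the null directions of the bilinear phase would make $\beta_j$ unbounded.

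By Plancherel's theorem, $\beta_j(g,h)=\pi\Delta_j^{-1/2}\langle\mathcal U_jg,h\rangle$ with $\mathcal U_j$ unitary. The inequality extends to $L^2$. Choose unit vectors with $h_{j+1}=-\mathcal U_jh_j$, and take $g_j=c_j\sqrt{s_j}\,h_j$. This gives (2). ∎

On a two-sided infinite trajectory, apply (2) with $c_j=(1-|j|/n)_+$. Since $\sum c_j^2-\sum c_jc_{j+1}=1/n$ and all gains are at least one, we get $(\gamma_0-1)(1-1/n)\le1/n$. Hence **every chord of a two-sided infinite trajectory has gain one.**

### 5.2. Proof of Theorem 1

*Continuing a chord.* Define $C^1$ maps from pairs of distinct points to the tangent bundle by

$$\sigma(x,y)=(x,P_xe),\qquad\tau(x,y)=(y,P_ye).$$

The derivative of $y\mapsto P_xe$ is $P_x\Pi/\|y-x\|$. By Lemma 2 with $n=1$, both maps are local diffeomorphisms at transversal chords. A chord tangent at $y$ is critical for $\sigma$, and a chord tangent at $x$ is critical for $\tau$.

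The critical values form a null set, by Sard's theorem between four-dimensional manifolds. Let $\mathcal B$ be the smallest set containing them such that, for every transversal chord, its $\sigma$-image lies in $\mathcal B$ exactly when its $\tau$-image does. It is a countable union of null sets.

For every $y\in S$ and $\xi\in T_y$ with $|\xi|<1$, there is $z\ne y$ with $P_ye(y,z)=\xi$. Otherwise $z\mapsto P_ye(y,z)-\xi$ would map $S$ minus a small disc around $y$ into $T_y\setminus\{0\}$. This map winds once along the boundary circle, which is impossible because that circle is a boundary modulo 2.

Choose $z$ to be the last point of $S$ on its ray from $y$. If $(y,\xi)\notin\mathcal B$, then $(y,z)$ is transversal and $\tau(y,z)\notin\mathcal B$.

Now start from a transversal chord with $\sigma(x,y)\notin\mathcal B$ whose line meets $S$ only at $x$ and $y$. Iterate this construction in both directions. Each vertex is the last point on its ray, so the direction changes there. The result is a two-sided infinite trajectory, and the initial chord has gain one.

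*All chords.* Let $\mathcal W$ be the open set of pairs with $\dim(T_x+T_y+\mathbb Re)\ge4$. We claim that it is empty.

The non-transversal chords are nowhere dense in $\mathcal W$. Indeed, if $e\in T_x$ on an open set of pairs, then a neighborhood of $y$ lies in the plane $x+T_x$, and the dimension is two. The case $e\in T_y$ is symmetric.

Almost no chord in $\mathcal W$ has a third point of $S$ on its line, by the argument of the classical trisecant lemma. For $\lambda\ne0,1$, the map $(x,y,\lambda)\mapsto(1-\lambda)x+\lambda y$ has rank at least four. Locally, its composition with a linear projection $\pi$ onto $\mathbb R^4$ is a submersion. The preimage of $\pi(S)$ is locally diffeomorphic to a subset of $\pi(S)\times\mathbb R$, so it has Hausdorff dimension at most three. The same bound holds for its projection to the pairs $(x,y)$.

If $\mathcal W$ were nonempty, it would therefore contain a transversal chord of gain one, contradicting (1).

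*Linear algebra.* Let $V_x\subset H\oplus\mathbb R$ be spanned by $(x,1)$ and $T_x\oplus0$. These spaces have dimension three. Since $\mathcal W$ is empty, any two intersect in dimension at least two.

If they all coincide, $S$ is contained in a plane. Otherwise take $V_1\ne V_2$. Every $V_x$ either contains $V_1\cap V_2$ or lies in the four-dimensional space $V_1+V_2$.

Suppose that some $V_3$ is not contained in $V_1+V_2$. It meets that space exactly in $V_1\cap V_2$, so every $V_x\subset V_1+V_2$ also contains $V_1\cap V_2$. Then all the $V_x$ share a vector $(w,0)$ with $w\ne0$, and $w$ is tangent to $S$ everywhere. This fails where $\langle w,x\rangle$ is maximal on $S$. Hence all $V_x$ lie in $V_1+V_2$, and $S$ lies in an affine three-space.

Finally, any five points of an open subset of $\mathbb R^3$ lie on a union of small disjoint spheres inside it. By the surface case, their images are affinely dependent. ∎

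### 5.3. Proof of Corollary 1

Take counterexamples $f_n$ with $\delta_n\to0$, and let $f=(f_n)$ take values in a Hilbert space ultraproduct. The lower Lipschitz bound and Taylor's formulas with uniform remainders pass to the limit. Thus $f$ is a $C^2$ embedding. By equicontinuity, the distance functions of a subsequence converge uniformly to that of $f$.

Approximate any finite subset of $S$ by microphones. The corresponding PSD matrices $\Re\,\Gamma$ converge, locally in $L^2(d\omega)$, to the sinc matrix of $f$. This matrix is therefore PSD for every $\omega\ge\omega_{\min}$.

By Theorem 1, the points $f(x_i)$ form a configuration $Y$ in $\mathbb R^3$. Since $\mathbf L\hat X\hat X^T\mathbf L=-\frac12\mathbf L\hat M\mathbf L$, uniform convergence gives $\operatorname{dist}(\hat X,Y)\to0$, a contradiction. ∎

## 6. Planar Arrays

Put $\langle j\rangle=\max(1,|j|)$, $p=1000$ and $a_j=\varepsilon\langle j\rangle^{-p}$. Define

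$$r(t)^2=4\sin^2(t/2)+\sum_{j\in\mathbb Z}a_j(1-\cos jt),\qquad K_k(t)=J_0(kr(t)).$$

**Proposition 1.** *There is an interval $I=[-\ell,\ell]$, with $0<\ell<\pi$, such that for sufficiently small $\varepsilon>0$ the kernel $K_k(s-s')$ is PSD on $I$ for every $k\ge0$.*

### 6.1. Deduction of Theorem 2

Let $b_0=\lim_{t\to0}r(t)/|t|$. Center the disc at the origin and write its points as $x=(x^1,x^2)$. For large $\varrho$, put $s=x^1/(\varrho b_0)\in I$ and

$$f(x)=\big(\varrho e^{is},\ (\varrho\sqrt{a_j}\,e^{ijs})_{j\ge1},\ x^2\big).$$

This is a $C^3$ embedding, and $\hat d^2=\varrho^2r(s-s')^2+(x^2-y^2)^2$. Property 1 holds for large $\varrho$. Admissibility follows from Proposition 1 and the identity

$$\operatorname{sinc}\big(\omega\sqrt{\rho^2+z^2}\big)=\frac12\int_{-1}^1e^{i\omega zu}J_0\big(\omega\rho\sqrt{1-u^2}\big)\,du .$$

An affine relation among the images gives $\sum_iz_ie^{ijs_i}=0$ for all $j\ge0$, so $z=0$. Thus $\hat M$ is negative definite on $\mathbf 1^\perp$. It has trace zero and is therefore nonsingular, which proves property 2.

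The covariance operator of $f(x)$, for uniform $x$, has infinite rank. By the Eckart–Young theorem, $\operatorname{dist}(\hat X,Y)$ is at least the fourth eigenvalue of the empirical covariance. This eigenvalue converges almost surely to its positive population value, which proves property 3. ∎

### 6.2. A Sampling Inequality

For a finite complex measure $\mu$ on $I$, put $F_m=|\hat\mu(m)|^2$. For an even $2\pi$-periodic function $g$ with absolutely summable Fourier coefficients, write

$$\mathcal Q[g]=\iint g(s-s')\,d\mu(s)\,d\bar\mu(s')=\sum_m\hat g(m)F_m .$$

The next lemma is the only step that uses the shortness of $I$.

**Lemma 3.** *There is $\ell>0$ with the following property. Suppose that the complement of $E\subset\mathbb Z$ contains no two consecutive integers, and that $0<Z_{m+j}\le C_0\langle j\rangle^PZ_m$ for all $m,j$. Then*

$$\sum_mZ_m^2F_m\le C(C_0,P)\sum_{m\in E}Z_m^2F_m .$$

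*Proof.* Cutting off $1-\cos s$ near zero changes it arbitrarily little in $H^1$, and hence in the $\ell^1$ norm of its Fourier coefficients. So, for small $\ell$, there is a smooth periodic $\chi$ vanishing on $I$ with $\hat\chi(0)=1$ and $\sum_{|j|\ge2}|\hat\chi(j)|\le\frac12$.

Put $u=|\hat\mu|1_{E^c}$, $w=|\hat\mu|1_E$ and $\vartheta=|\hat\chi|1_{\{|j|\ge2\}}$. The identity $\chi\mu=0$ and the assumption on $E$ give

$$u\le|\hat\chi|*w+\vartheta*u .$$

Since $u$ is bounded, iteration yields $u\le\sum_{n\ge0}\vartheta^{*n}*|\hat\chi|*w$. For $n\ge1$ we have $\sum_j\langle j\rangle^P\vartheta^{*n}(j)\le C_Pn^{P+1}2^{-n}$. The resulting convolution kernel thus has a finite $P$th moment, and Young's inequality completes the proof. ∎

### 6.3. Approximate Positivity

Given a threshold $k_0$, let $\lambda=1$ for $1\le k<k_0$, and $\lambda=k^{1/200}$ for $k\ge k_0$. Put

$$c_j=\varepsilon\max(\lambda,|j|)^{-p},\qquad\psi(t)=\sum_jc_je^{ijt},\qquad R^2=r^2+\psi .$$

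Adding $\psi$ removes all frequencies $|j|\ge\lambda$ from the perturbation.

**Lemma 4.** *For a suitable $k_0$ and all sufficiently small $\varepsilon$,*

$$\mathcal Q[J_0(kR)]\ge-\frac1{36}\sum_mc_mF_m\qquad(k\ge1).$$

*Proof.* First let $k\ge k_0\ge3$. In Steps 1–3, all constants are independent of $k$, $k_0$ and small $\varepsilon$.

**Step 1: factorization.** We have $k^2\psi(0)\le C\varepsilon$ and

$$R(t)^2=4\sin^2(t/2)\,(1+h(t))^2+\psi(0),$$

$$(1+h)^2=1+\sum_{|j|<\lambda}(a_j-c_j)\frac{1-\cos jt}{4\sin^2(t/2)} .$$

The last sum is a trigonometric polynomial with $C^n$ norm at most $C_n\varepsilon\lambda^{(n-900)_+}$.

Let $\Phi(x)=(1+h(2x))\sin x$. The function

$$u(y,\tau)=\frac{\Phi(y+\tau)-\Phi(y-\tau)}{2\Phi(\tau)}$$

is smooth, close to $\cos y$, even in $y$ and $\pi$-periodic in $\tau$. It also satisfies $u(0,\tau)=1$ and $u(y+\pi,\tau)=-u(y,\tau)$. Hence $(1-u^2)/\sin^2y$ is smooth and close to one. Define $\alpha(y,\tau)$, close to $y$, by

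$$\cos\alpha=u,\qquad\sin\alpha=\sin y\,\sqrt{(1-u^2)/\sin^2y}.$$

Then $A=\partial_y\alpha\cdot\cos\big(k\sqrt{\psi(0)}\sin\alpha\big)$ is $\pi$-periodic in both variables. It is therefore a function of $(x,x')=(y+\tau,y-\tau)$ on the torus.

These constructions use products, smooth compositions, and fewer than ten differentiations or exact divisions by a sine. Each operation of the last two kinds costs one derivative. The standard product and composition estimates in $C^n$ give

$$\|\Phi-\sin\|_{C^n}+\|A-1\|_{C^n}\le C_n\varepsilon\lambda^{(n-100)_+}. \tag{3}$$

Now substitute $\alpha=\alpha(y,t/2)$ in

$$J_0(kR)=\frac1{2\pi}\int_0^{2\pi}e^{2ik\Phi(t/2)\cos\alpha}\cos\big(k\sqrt{\psi(0)}\sin\alpha\big)\,d\alpha .$$

The phase becomes $k(\Phi(x)-\Phi(x'))$, as in Kuranishi's change of variables. Write

$$v_m=\frac1{2\pi}\int_0^{2\pi}e^{i(k\Phi(x)-mx)}dx,\qquad A-1=\sum_{j,l}A_{jl}e^{-ijx+ilx'} .$$

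The $m$th Fourier coefficient of $J_0(kR)$ is then

$$\sigma_m=|v_m|^2+\sum_{j,l}A_{jl}\,v_{m+j}\,\bar v_{m+l}. \tag{4}$$

**Step 2: neighboring coefficients.** Put $\Lambda=\lambda^2=k^{1/100}$, $P=100p$ and

$$Z_m=|v_m|+|v_{m+1}|+(k+|m|)^{-p}.$$

We claim that

$$|v_{m+j}|\le C\rho(j)Z_m,\qquad\rho(j)=\begin{cases}\langle j\rangle,&|j|\le\Lambda,\\ \langle j\rangle^P,&|j|>\Lambda.\end{cases} \tag{5}$$

Let $\mathcal J\subset[-1.1,1.1]$ be the range of $\Phi'$. If $m/k$ is at distance at least $\frac12k^{-1/10}$ from $\mathcal J$, the derivative of the phase has modulus at least $c(k+|m|)k^{-1/10}$. By (3), each integration by parts gains a factor $O(\lambda k^{1/5}/(k+|m|))=O((k+|m|)^{-1/2})$. For such $m$,

$$|v_m|\le C(k+|m|)^{-p}. \tag{6}$$

Suppose that $|j|>\Lambda$. If $|m|\le4k$ or $|j|\ge|m|/2$, then $(k+|m|)^p\le C\langle j\rangle^P$, and (5) follows from $|v_{m+j}|\le1$. Otherwise (6) applies to $m+j$.

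Suppose next that $|j|\le\Lambda$. If $m/k$ is farther than $k^{-1/10}$ from $\mathcal J$, then (6) again applies to $m+j$. In the remaining case, choose $\nu=\Phi'(x_*)$ with $|\nu-m/k|\le k^{-1/10}=\Lambda^{-10}$.

Put $D=\cos x-\cos x_*$. The functions $E_j=e^{-ijx}$ satisfy

$$E_{j+1}+E_{j-1}-2\cos x_*\,E_j=2DE_j .$$

The homogeneous solutions are Chebyshev polynomials evaluated at $\cos x_*$, and they grow at most linearly in $j$. Solving the recurrence gives, uniformly in $x_*$,

$$e^{-ijx}=b_j+b_j'e^{-ix}+Dq_j,\qquad|b_j|+|b_j'|\le C\langle j\rangle,\qquad\|q_j\|_{C^n}\le C_n\langle j\rangle^{n+2},$$

with $b_j,b_j'$ real. Take real parts and sum over the Fourier series of the even function $\Phi'-\cos$. This yields $\Phi'-\nu=D(1+q)$, where $\|q\|_{C^n}\le C_n\varepsilon\lambda^n$.

Say that $g$ has *size* $\beta$ if $\|g\|_{C^n}\le C_n\beta\Lambda^n$ for all $n$. Summing over the Fourier series of such a function gives

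$$g=b+b'e^{-ix}+(\Phi'-\nu)g_1,$$

where $|b|+|b'|\le C\beta\Lambda^2$ and $g_1$ has size $\beta\Lambda^3$. With $\mathcal I(g)=\frac1{2\pi}\int g\,e^{i(k\Phi-mx)}dx$, integration by parts gives

$$\mathcal I(g)=bv_m+b'v_{m+1}+\mathcal I\big((m/k-\nu)g_1+ig_1'/k\big).$$

The new amplitude has size $\beta\Lambda^{-7}$. Start with $g=e^{-ijx}$, which has size one, and repeat $15p$ times. The first coefficients are $O(\langle j\rangle)$, the later ones are $O(1)$, and the remainder is $O(k^{-p})$. Since $|m|\le3k$ here, (5) follows.

**Step 3: absorbing the error.** We have $\sum|A_{jl}|\rho(j)\rho(l)\le C\varepsilon$. For $|j|,|l|\le\Lambda$ this follows from (3) with $n=5$. By (3) with $n=4P+4$, the other terms contribute at most $C\varepsilon\lambda^n\Lambda^{2P+2-n}=C\varepsilon$. Hence (4) and (5) give

$$\sigma_m\ge|v_m|^2-C\varepsilon Z_m^2 .$$

Estimate (5) also gives $Z_{m+j}\le C\langle j\rangle^PZ_m$. Let $E$ consist of the indices that are not strict local minima of $|v_m|$. For $m\in E$, we have $|v_m|\ge|v_{m+1}|$ or $|v_m|\ge|v_{m-1}|$. Since $Z_m\le CZ_{m-1}$, either case gives $Z_m\le C(|v_m|+(k+|m|)^{-p})$.

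By Lemma 3, for small $\varepsilon$,

$$\sum\sigma_mF_m\ge-C\varepsilon\sum(k+|m|)^{-2p}F_m\ge-Ck^{-p}\sum c_mF_m .$$

Now fix $k_0$ so that $Ck_0^{-p}\le1/36$.

**Step 4: the range $1\le k<k_0$.** Here $R^2=4\sin^2(t/2)+\psi(0)$, with $\psi(0)=O(\varepsilon)$. Neumann's formula $J_0(2k\sin(t/2))=\sum J_m(k)^2e^{imt}$ and smooth dependence on $\psi(0)$ give

$$\sigma_m\ge J_m(k)^2-C\varepsilon\langle m\rangle^{-2p}.$$

Apply Lemma 3 with $Z_m=\langle m\rangle^{-p}$, taking $E$ to be the indices that are not strict local minima of $|J_m(k)|$. The total error is at most $C\varepsilon\sum_{m\in E}\langle m\rangle^{-2p}F_m$.

Beyond a fixed index $m_0$, each term is at most $c_mF_m/36$. Consecutive Bessel functions have no common positive zero. So $J_m(k)^2$ is bounded below for $m\in E$, $|m|\le m_0$ and $1\le k\le k_0$. It absorbs the remaining terms when $\varepsilon$ is small. ∎

### 6.4. Proof of Proposition 1

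We use Lommel's expansion and Sonine's integral [12]:

$$J_0\big(k\sqrt{z^2+w}\big)=\sum_{n\ge0}\frac{(-kw/2)^n}{n!}\,\frac{J_n(kz)}{z^n},$$

$$\frac{k^nJ_n(kz)}{z^n}=\frac{2^{1-n}}{(n-1)!}\int_0^kJ_0(k'z)(k^2-k'^2)^{n-1}k'\,dk'\qquad(n\ge1).$$

*Low frequencies.* Write $r^2=b-\psi_0$, where $b\le3$ and $\psi_0$ has nonnegative Fourier coefficients. All $J_n$ are positive on $(0,\sqrt3]$, and $J_0>1/3$ there. Lommel's expansion shows that $K_k-\frac13$ has nonnegative Fourier coefficients for $k\le1$.

*A Volterra equation.* For $k\ge1$, the two identities give

$$K_k=J_0(kR)+\int_0^kW_{k'}K_{k'}\,k'\,dk',\qquad W_{k'}=\frac\psi2\sum_{n\ge0}\frac{\big(-(k^2-k'^2)\psi/4\big)^n}{n!\,(n+1)!}. \tag{7}$$

In each product $c_ic_{j-i}$, one index has modulus at least $|j|/2$. Therefore $(c*c)_j\le2^{p+1}\psi(0)c_j$. For small $\varepsilon$, we have $2^{p+1}k^2\psi(0)\le1$ for all $k\ge1$. It follows that

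$$\widehat W_{k'}(j)\ge\frac{c_j}2\Big(1-\sum_{n\ge1}4^{-n}\Big)=\frac{c_j}3 .$$

*Continuation.* Suppose that $k\ge1$ and that $K_{k'}$ is PSD on $I$ for all $k'\le k$. By the Schur product theorem, $\mathcal Q[W_{k'}K_{k'}]\ge0$. For $k'\le1$, this quantity is at least $\frac19\sum c_mF_m$. Equation (7) and Lemma 4 now give

$$\mathcal Q[K_k]\ge\Big(\frac1{18}-\frac1{36}\Big)\sum c_mF_m\ge\frac{\varepsilon\lambda^{-p}}{36}\sum\langle m\rangle^{-p}F_m. \tag{8}$$

The function $r^2$ belongs to the Banach algebra with norm $\sup_m\langle m\rangle^p|\hat g(m)|$, up to an equivalent renorming. Since $J_0(k\sqrt w)$ is entire in $k$ and $w$, the map $k\mapsto K_k$ is continuous in this algebra. Hence (8) extends positivity to a neighborhood of $k$, uniformly in $\mu$.

Positivity is also closed under limits, and it holds on $[0,1]$. It therefore holds for every $k\ge0$. ∎

## 7. Conclusions

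A perfect diffuse-field fit always produces a Euclidean distance matrix. For fitted distances given by a $C^2$ embedding, it also enforces the physical dimension when the array covers a closed surface or fills a solid region. On a table the rank can remain full at every array size, so the low-rank constraint of [2] carries information that the residuals cannot supply.

Three limitations remain. Corollary 1 gives no explicit rate. The gap in part 3 of Theorem 2 is positive, but the construction makes it very small. Finally, the signals in Lemma 1 are arbitrary stationary signals, and we do not claim that they arise from distant sources.
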